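# Near Optimal Value of Information with Noisy Tests and Overlapping Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Which experiments are worth paying for, when all of them are noisy and only the final decision matters? We study the classical Bayesian form of this question, with $n$ hypotheses, an arbitrary prior, an arbitrary loss table, and repeatable tests with arbitrary costs and outcome distributions.

We give an efficient algorithm, *Certificate Rehearsal* (CR), whose expected cost plus loss is within a factor $O(q\log^2 n)$ of that of the optimal adaptive policy. Here $q$ is the number of outcomes that a test can produce under a single hypothesis. For binary tests the ratio is $O(\log^2 n)$, whatever the noise and however the decisions overlap. At a cost overhead of the same order, CR matches the loss of any policy up to a factor $1+\varepsilon$. We also prove that the dependence on $q$ is essentially optimal: under Gap-ETH, no efficient policy has ratio $q^{1-\eta}\,\mathrm{polylog}\,n$ for any $\eta>0$.

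## 1 Introduction

In Bayesian active learning one pays for tests, one at a time, to learn about an unknown hypothesis. Often the hypothesis itself is not the goal. A physician needs a treatment that works, a recommender needs an item the user will like, and a robot needs a grasp that will hold. Several decisions may suit the same hypothesis, and the tests are unreliable. Trading the cost of such tests against the loss of the final decision is known as sequential experimental design (Chernoff, 1959) or nonmyopic value of information (Howard, 1966).

Approximation guarantees are known in special cases. For noise-free tests and *disjoint* decision regions, a ratio of $O(\log n)$ is achievable (Gupta et al., 2017; Cicalese et al., 2014), and improving its order is NP-hard (Chakaravarthy et al., 2007). Javdani et al. (2014) introduced *overlapping* regions. The ratio of their HEC algorithm grows with an overlap parameter, and its running time is exponential in that parameter. They left running time and noise as their two open problems. Later algorithms run in polynomial time, but their ratios still grow with the overlap or the number of regions (Chen et al., 2015; Navidi et al., 2020). These methods handle noise only by making every vector of outcomes a hypothesis (Golovin et al., 2010), which enlarges the instance exponentially.

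A second line of work treats noise directly. The procedures of Chernoff (1959) and, for overlapping answers, Degenne and Koolen (2019) are optimal in the limit of vanishing error on a fixed instance. Gan et al. (2021) prove approximation ratios for identifying the hypothesis, and Chen et al. (2017) do so for disjoint classes under persistent noise. Both ratios deteriorate as the noise grows.

This paper treats noise and overlap together, for general losses. The combination creates a new difficulty, because an optimal policy can wait and see which of many decisions the noise happens to make safe. We show that the price of this luck is governed by the number of outcomes of a test.

Our contributions are these:

1. We show that an adaptive policy can be replaced, relative to a reference model, by a *certificate*: one decision and one nonadaptive design, found by linear programming.
2. We build from certificates a policy with ratio $O(q\log^2 n)$. The ratio does not depend on the prior, costs, losses, noise level, overlap, or number of decisions.
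3. We prove, under Gap-ETH, that the exponent of $q$ cannot be lowered.

## 2 Problem Statement

A hypothesis $h^*$ is drawn from a positive prior $p$ on a set $\mathcal H$ of size $n\ge2$. Test $t\in\mathcal T$ costs $c_t>0$ and returns an outcome drawn from $P_{h^*,t}$. Tests may be repeated, and all outcomes are independent given $h^*$. Decision $r\in\mathcal R$ incurs a finite loss $\ell(h^*,r)\ge0$. All sets are finite, and all numbers are rational and listed explicitly. Let
$$q=\max_{h,t}|\operatorname{supp}P_{h,t}|.$$
Noise-free tests have $q=1$. Binary tests have $q\le2$ under any noise.

A *policy* $\pi$ chooses tests adaptively, possibly at random, and then makes a decision. Let $C_h(\pi)$ be its expected test cost when $h^*=h$, and let $J_h(\pi)$ be that cost plus its expected loss. Write $\mathcal C(\pi)$ and $\mathcal L(\pi)$ for the expected cost and loss under the prior. The goal is to minimize the Bayes risk
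$$J(\pi)=\mathcal C(\pi)+\mathcal L(\pi).$$
A policy is *efficient* if, under every hypothesis, it produces its first $L$ moves in expected time polynomial in $L$ and the input size.

**Decision regions.** If each decision is a set $r\subseteq\mathcal H$ and $\ell(h,r)=\mathbb 1(h\notin r)$, then $\mathcal L$ is the probability of error. This is the noisy form of the Decision Region Determination (DRD) problem of Javdani et al. (2014). We know of no earlier efficient algorithm with a polylogarithmic ratio for it, even with binary tests.

## 3 The CR Algorithm

### 3.1 Overview

CR maintains a reference model that predicts the outcome of each test. It computes the cheapest way to justify a single decision if that model were true. Mostly it only *rehearses* this plan, running individual tests from it to correct the model. Occasionally it runs the plan in full, and it stops if the plan succeeds.

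Several ingredients have precedents. Designing tests against alternatives goes back to Chernoff (1959), and Degenne and Koolen (2019) commit to one of several correct answers. Foster et al. (2023) use reference models outside the hypothesis class, obtained by online prediction. Navidi et al. (2020) combine covering with information gathering. Taking an expensive step with probability inversely proportional to its price is a device from online algorithms (Meyerson, 2001).

### 3.2 Certificate construction

Fix $\varepsilon\in(0,1/10]$ and set
$$\Lambda=\lceil\ln(n/\varepsilon)\rceil,\qquad \beta=50000\,q\Lambda/\varepsilon^4,\qquad \gamma=\varepsilon/(50\Lambda).$$
Given the evidence so far, let $\mu$ be the posterior from the prior $p$, and let $\nu$ be the posterior from the *uniform* prior. They have the same support $\mathcal V$. The *reference model* $Q$ answers each test $t$ independently from
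$$Q_t=\sum_h\nu(h)P_{h,t}.$$
For $g\in\mathcal V$, a sequence $\omega$ of test-outcome pairs, and $s\in(0,1)$, define
$$\rho_g(\omega)=\prod_{(t,o)\in\omega}\frac{P_{g,t}(o)}{Q_t(o)},\qquad \psi_{g,t}(s)=1-\sum_oP_{g,t}(o)^sQ_t(o)^{1-s}.$$
The squared Hellinger distance between $P_{g,t}$ and $Q_t$ is $H_{g,t}=\psi_{g,t}(1/2)$.

Given a decision $r$ and a number $v>0$, put $w_g=\mu(g)\ell(g,r)$. Let $b_g$ be the least integer $b\ge4$ with $w_g\le2^{b-4}v$. A *certificate of value $v$* is a decision $r$ together with $x\in[0,\infty)^{\mathcal T}$ and $y\in[0,1]^{\mathcal V}$ such that
$$\frac1\beta\sum_tc_tx_t+\sum_gw_gy_g\le v,\tag{1}$$
$$\sum_tx_t\,\psi_{g,t}(1/b_g)\ge\frac4\varepsilon(1-y_g)\quad\text{for all }g\in\mathcal V.\tag{2}$$
The hypotheses in $B=\{g:y_g\le1-\varepsilon\}$ are to be refuted. The loss on the others is accepted.

A *batch* runs each test $t$ an independent $\mathrm{Poisson}(x_t)$ number of times. It *refutes* $g$ if its outcomes $\omega$ satisfy $\rho_g(\omega)\le2^{-b_g}$. A *trial* runs $6\Lambda$ batches with $Q$ held fixed. It *accepts* if every $g\in B$ is refuted by at least $3\Lambda$ batches, and *rejects* otherwise.

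**Theorem 1.** *A trial of a certificate of value $v$ has expected cost at most $6\Lambda\beta v$. Moreover,*
$$\sum_gw_g\Pr\nolimits_g(\text{accept})\le(1+3\varepsilon)v,\tag{3}$$
$$\Pr\nolimits_h(\text{reject})\le\varepsilon+100\sum_tx_tH_{h,t}\quad\text{for all }h\in\mathcal V.\tag{4}$$

Thus a trial is safe whatever the reference model is, and it usually accepts when that model is accurate on the tests it uses.

### 3.3 Relating policies and certificates

Define the *disagreement* of a test as
$$D(t)=\sum_h\mu(h)H_{h,t}.$$
For a policy $\pi$ of finite risk, let $m$ be the smallest median of $C_h(\pi)$ under $h\sim\mu$. Here $C_h(\pi)$ and $J_h(\pi)$ always refer to a fresh run of $\pi$. Call the evidence *settled for $\pi$* if
$$m\,D(t)/c_t\le\varepsilon^2/600\quad\text{for every test }t.$$

**Theorem 2.** *If the evidence is settled for $\pi$, then a certificate of value $v$ exists for every positive*
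$$v\ge\frac{e^\varepsilon}{1-3\varepsilon}\sum_h\mu(h)J_h(\pi).$$

The proof takes one good run of $\pi$ against $Q$ and pays to reproduce its luck. An outcome $o$ of test $t$ appears once in $1/Q_t(o)$ repetitions on average. The expectation of this weight over $o$ is the number of possible outcomes, however small their probabilities are. This is the only place where $q$ enters.

### 3.4 The Certificate Rehearsal (CR) Algorithm

Let $c_{\min}=\min_tc_t$. If the best immediate decision has expected loss at most $c_{\min}$, it is optimal and CR takes it. Otherwise CR sets $v_0=\varepsilon c_{\min}$ and repeats the following step.

> **Algorithm 1: one step of CR**
>
> 1. Compute $\mu$, $\nu$ and $Q$ from all outcomes so far, including those of rejected trials.
> 2. Find a certificate $(r,x,y)$ with the least possible value $v\in\{v_0(1+\varepsilon)^j:j=0,1,\dots\}$.
> 3. Find a test $t^*$ maximizing $D(t)/c_t$.
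> 4. Make one of the following moves, with probability proportional to its rate.
>    - *Explore*, at rate $1/c_{t^*}$: run $t^*$.
>    - *Rehearse* test $t$, at rate $x_t/(\beta v)$ for each $t$: run $t$.
>    - *Try*, at rate $\gamma/(\beta v)$: run a trial. If it accepts, stop and decide $r$.

### 3.5 Theoretical Analysis

The reference model comes from the uniform prior, so its total prediction error is $O(\log n)$ under *every* hypothesis, however unlikely. Rehearsals expose the errors that would make a trial reject, and so CR makes only $1+O(\varepsilon)$ trials in expectation. Theorem 2 then pays for the settled steps. The remaining steps are paid for by the information that exploration gains.

**Theorem 3.** *For every instance and every policy $\pi$,*
$$\mathcal L(\pi_{\rm CR})\le(1+O(\varepsilon))\,J(\pi),\qquad \mathcal C(\pi_{\rm CR})\le O\!\left(\frac{q\log^2(n/\varepsilon)}{\varepsilon^5}\right)J(\pi),$$
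*with absolute implied constants. In particular, $\varepsilon=1/10$ gives*
$$J(\pi_{\rm CR})\le O(q\log^2n)\,\inf_\pi J(\pi).$$

Cost and loss can also be compared separately.

**Corollary 1.** *Suppose we are given $C,\delta>0$ such that some policy has expected cost at most $C$ and expected loss at most $\delta$. Then CR can achieve expected loss at most $(1+\varepsilon)\delta$ at expected cost $O(q\varepsilon^{-6}\log^2(n/\varepsilon))\,C$.*

*Proof.* Multiply all costs by $\varepsilon\delta/C$, so that the given policy has risk at most $(1+\varepsilon)\delta$. Apply Theorem 3 and rescale $\varepsilon$ by a constant. ∎

For noisy DRD, $\delta$ is the error probability, and the cost overhead does not depend on it.

## 4 Efficient Implementation

For fixed $r$ and $v$, conditions (1) and (2) form a linear program. It is feasible with $x=0$ and $y=1$ once $v\ge\max\ell$. Line 2 therefore solves polynomially many linear programs. The bit length of the posteriors is polynomial in the input size and the number of tests run.

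The coefficients $\psi$ may be irrational, so we use rational underestimates that are correct within a factor of two. Every solution is still a certificate, and Theorem 2 still holds after doubling $\beta$. Polynomial precision suffices, because (6) below gives $\psi_{g,t}(s)\ge2sH_{g,t}\ge s\,\mathrm{TV}(P_{g,t},Q_t)^2$ for $s\le1/2$. Likewise, $t^*$ need only be optimal within a factor of two, which doubles the bound in Lemma 4.

Large Poisson counts can be generated incrementally as the tests are run. Every step other than a trial runs a test, and the expected number of trials is below two by Lemma 3. Hence CR is efficient.

## 5 Hardness with Many Outcomes

The randomized *Gap Exponential Time Hypothesis* (Gap-ETH) concerns 3-CNF formulas with $a$ variables, each occurring a bounded number of times. It asserts that time $2^{\Omega(a)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses.

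**Theorem 4.** *Assume Gap-ETH and fix $\eta\in(0,1)$. No efficient policy approximates the optimal Bayes risk within a factor $q^{1-\eta}S^{o(1)}$ on all instances, where $S$ is the input size. This holds even with unit costs and with decision regions that carry one common penalty for error.*

In the hard instances, a few well-chosen tests make some decision safe whatever their outcomes are. Finding these tests is as hard as finding a hidden biclique. Without such a structure, a policy needs almost $q$ tests before any decision becomes safe.

## 6 Conclusions

Nonmyopic value of information can be approximated efficiently under arbitrary independent noise and arbitrary losses. The ratio is polylogarithmic for tests with boundedly many outcomes. Under Gap-ETH, its linear growth in the number of outcomes is essentially unavoidable.

Some limitations remain. For binary tests we do not know whether the second logarithm is necessary. Our constants are large and have not been optimized. Finally, we rely on independent repetitions, so persistent noise is not covered.

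## 7 Appendix

We use three standard facts about $H(P,P')=1-\sum_o\sqrt{P(o)P'(o)}$. Its square root is a metric, $\mathrm{KL}\ge2H$, and $\mathrm{TV}\le\sqrt{2H}$.

### 7.1 Theorem 1: Safety and success of a trial

The cost bound follows from (1).

*Proof of (3).* Hypotheses outside $B$ have $y_g>1-\varepsilon$, so by (1) they contribute at most $v/(1-\varepsilon)$. For $g\in B$, a single batch satisfies
$$\Pr\nolimits_g(\rho_g\le2^{-b_g})=\mathbb E_Q\big[\rho_g\mathbb 1(\rho_g\le2^{-b_g})\big]\le2^{-b_g}.$$
A union bound over sets of $3\Lambda$ batches gives
$$\Pr\nolimits_g(\text{accept})\le2^{6\Lambda-3\Lambda b_g}\le(\varepsilon/n)\,2^{-(b_g-4)}.$$
Since $w_g\le2^{b_g-4}v$, the set $B$ contributes at most $\varepsilon v$. Finally, $1/(1-\varepsilon)+\varepsilon\le1+3\varepsilon$.

*Proof of (4).* We may assume $\sum_tx_tH_{h,t}\le1/100$. Poisson sampling gives, for one batch,
$$\mathbb E_Q[\rho_g^s]=\exp\Big(-\sum_tx_t\psi_{g,t}(s)\Big).$$
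Take $g\in B$ and $s=1/b_g$. By (2) and Markov's inequality, a batch drawn from $Q$ fails to refute $g$ with probability at most $2e^{-4}$.

Taking $g=h$ and $s=1/2$ instead shows that the laws of a batch under $h$ and $Q$ have $H\le1/100$. Under $h$, each batch therefore refutes a given $g\in B$ with probability at least $1-2e^{-4}-\sqrt{0.02}>0.8$. By Hoeffding's inequality, fewer than half of the batches do so with probability at most $e^{-2(0.3)^2\cdot6\Lambda}\le\varepsilon/n$. Sum over $g\in B$. ∎

### 7.2 Theorem 2: From policies to certificates

Run against $Q$ any policy that makes boundedly many tests. (Policies are extended arbitrarily to histories that no hypothesis can produce.) Let $\omega=((t_1,o_1),(t_2,o_2),\dots)$ be the transcript. Its *replay design* uses the inverse probability weights of Horvitz and Thompson (1952):
$$X_t=\sum_{j:\,t_j=t}\frac1{Q_t(o_j)}.$$

**Lemma 1.** *Fix $g\in\mathcal V$.*

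*(a)* $\Pr_Q(\rho_g(\omega)<e^{-3})\le14\,\mathbb E_Q\sum_jH_{g,t_j}$.

*(b) With probability at least $1-\varepsilon/n$ under $Q$, the following holds for all $s\in(0,1/4]$:*
$$s\ln\frac1{\rho_g(\omega)}\ge\frac\varepsilon6\quad\Longrightarrow\quad\sum_tX_t\psi_{g,t}(s)\ge\frac{\varepsilon^2}{288\Lambda}.$$

*Proof.* Write $\rho_j=P_{g,t_j}(o_j)/Q_{t_j}(o_j)$, $\xi_j=1-\sqrt{\rho_j}$ and $H_j=H_{g,t_j}$. Because $\nu(g)>0$, the conditional means of $\rho_j$, $\xi_j$ and $\xi_j^2$, given the past and $t_j$, are $1$, $H_j$ and $2H_j$.

(a) Let $\sigma=\mathbb E_Q\sum_jH_j$. By the Markov and Chebyshev inequalities, the events
$$\sum_j\xi_j^2>\tfrac14,\qquad\sum_jH_j>\tfrac14,\qquad\sum_j(\xi_j-H_j)>1$$
have probabilities at most $8\sigma$, $4\sigma$ and $2\sigma$. Outside them every $|\xi_j|\le1/2$, so
$$\tfrac12\ln\rho_g(\omega)=\sum_j\ln(1-\xi_j)\ge-\sum_j\xi_j-\sum_j\xi_j^2\ge-\tfrac32.$$

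(b) We first prove a self-normalized bound of a standard kind (cf. Delyon, 2009). Put $\lambda=6\Lambda/\varepsilon$. For all real $z$ we have $e^{z-z^2/2}\le1+z+z^2/2$. Hence $e^{\lambda\xi_j-\lambda^2\xi_j^2/2}$ has conditional mean at most $1+\lambda H_j+\lambda^2H_j\le e^{2\lambda^2H_j}$. Markov's inequality for the resulting supermartingale shows that, with probability at least $1-e^{-\Lambda}\ge1-\varepsilon/n$,
$$\sum_j\xi_j\le\lambda\sum_j\big(\tfrac12\xi_j^2+2H_j\big)+\frac\varepsilon6.\tag{5}$$

Assume (5), fix $s\le1/4$, and let $\Psi=\sum_tX_t\psi_{g,t}(s)$. Define $\varphi(\rho)=1+s(\rho-1)-\rho^s$. The conditional mean of $\varphi(\rho_j)$ is $\psi_{g,t_j}(s)$. For any $s\le1/2$, concavity gives $\rho^s\le1+2s(\sqrt\rho-1)$, that is,
$$\varphi(\rho)\ge s(1-\sqrt\rho)^2\ge0.\tag{6}$$
The $j$th test contributes $\psi_{g,t_j}(s)/Q_{t_j}(o_j)$ to $\Psi$. Keeping only the outcome $o_j$ in the mean of $\varphi$ shows that this is at least $\varphi(\rho_j)$. It is also at least $\psi_{g,t_j}(s)\ge2sH_j$. Therefore
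$$\Psi\ge\sum_j\varphi(\rho_j)\ge s\sum_j\xi_j^2,\qquad\Psi\ge2s\sum_jH_j.\tag{7}$$

If $\rho_j^s<1/e$ for some $j$, then $\Psi\ge1-s-1/e>1/3$ and we are done. Otherwise, note that on the interval where $\rho^s\ge1/e$,
$$\varphi''(\rho)=s(1-s)\rho^{s-2}\ge s/(4\rho^2).$$
Integrating twice from $\rho=1$ gives $s(\rho-1-\ln\rho)\le4\varphi(\rho)$ there. Since $1-\rho_j\le2\xi_j$, we obtain $s\ln(1/\rho_j)\le4\varphi(\rho_j)+2s\xi_j$. Sum over $j$ and apply (5) and (7):
$$s\ln\frac1{\rho_g(\omega)}\le(4+3\lambda)\Psi+\frac\varepsilon{12}\le4\lambda\Psi+\frac\varepsilon{12}.$$
If the left side is at least $\varepsilon/6$, then $\Psi\ge\varepsilon/(48\lambda)=\varepsilon^2/(288\Lambda)$. ∎

*Proof of Theorem 2.* Let $\tau=21m/\varepsilon$. Run $\pi$ against $Q$, and abort it just before its cost would exceed $\tau$. Since the evidence is settled,
$$\sum_h\mu(h)\,\mathbb E_Q\sum_jH_{h,t_j}\le\tau\max_t\frac{D(t)}{c_t}\le\frac{21\varepsilon}{600}.$$
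At least half of $\mu$ has $C_h(\pi)\le m$. So we can fix such an $h\in\mathcal V$ with $\mathbb E_Q\sum_jH_{h,t_j}\le42\varepsilon/600$. By Lemma 1(a), $\Pr_Q(\rho_h<e^{-3})\le\varepsilon$. Also
$$\Pr\nolimits_Q(\text{abort and }\rho_h\ge e^{-3})\le e^3\Pr\nolimits_h(\text{abort})\le\varepsilon$$
by Markov's inequality. (If $m=0$, then $\pi$ runs no test and never aborts.)

Let $G$ be the event that the run is not aborted, $\rho_h\ge e^{-3}$, and the conclusion of Lemma 1(b) holds for every $g\in\mathcal V$. Then $\Pr_Q(G)\ge1-3\varepsilon$.

On $G$, each $o_j$ lies in the support of $P_{h,t_j}$. The conditional mean of $\mathbb 1(o_j\in\operatorname{supp}P_{h,t_j})/Q_{t_j}(o_j)$ is at most $q$. Hence
$$\mathbb E_Q\Big[\mathbb 1_G\sum_tc_tX_t\Big]\le q\tau.$$

Let $\kappa=1152\Lambda/\varepsilon^3$, let $r$ be the decision made in the run, and put
$$Z=\frac\kappa\beta\sum_tc_tX_t+\sum_g\mu(g)\ell(g,r)\rho_g(\omega).$$
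The first term contributes at most $\kappa q\tau/\beta\le m/2\le\sum_g\mu(g)C_g(\pi)$ to $\mathbb E_Q[\mathbb 1_GZ]$. By a change of measure, the second contributes at most the expected loss of $\pi$ under $\mu$. Some run in $G$ therefore has
$$Z\le\frac1{1-3\varepsilon}\sum_g\mu(g)J_g(\pi).$$

Fix this run, its decision $r$, and any positive $v\ge e^\varepsilon Z$. Set $x=\kappa X$. Set $y_g=1$ if $\rho_g(\omega)\ge e^{-\varepsilon}$, and $y_g=0$ otherwise. Since $y_g\le e^\varepsilon\rho_g(\omega)$, condition (1) holds.

It remains to check (2) when $y_g=0$. In that case $\ln(1/\rho_g)>\varepsilon$ and $w_g\rho_g\le Z\le v$, so
$$b_g\le5+\log_2(1/\rho_g)\le(6/\varepsilon)\ln(1/\rho_g).$$
Lemma 1(b) with $s=1/b_g$ now gives $\sum_tx_t\psi_{g,t}(1/b_g)\ge\kappa\varepsilon^2/(288\Lambda)=4/\varepsilon$. ∎

### 7.3 Theorem 3: Performance bound

Fix $\pi$ of finite risk, and abbreviate $C_h=C_h(\pi)$ and $J_h=J_h(\pi)$. We may assume that CR does not decide immediately. Then $J(\pi)\ge c_{\min}$, so $v_0\le\varepsilon J(\pi)$.

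All sums over $i$ range over the steps that CR executes among its first $K$. Our bounds do not depend on $K$, and we let $K\to\infty$ at the end. Quantities inside such a sum are evaluated at the start of step $i$.

Let $\Delta_i$ be the reciprocal of the total rate in step $i$, and let $v_i$ be the value of its certificate. The probabilities of exploring, rehearsing $t$, and trying are
$$e_i=\frac{\Delta_i}{c_{t^*}},\qquad f_{i,t}=\frac{\Delta_ix_t}{\beta v_i},\qquad a_i=\frac{\gamma\Delta_i}{\beta v_i}.$$
By (1) and Theorem 1, the conditional expected cost of step $i$ is at most $(2+6\Lambda\gamma)\Delta_i\le3\Delta_i$. Since $\mu$ is the true posterior, (3) bounds the conditional expected loss incurred in that step by $(1+3\varepsilon)a_iv_i$. Define
$$W=\mathbb E\sum_ia_iv_i=\frac\gamma\beta\,\mathbb E\sum_i\Delta_i.$$
The expected cost is then at most $3(\beta/\gamma)W$, and the expected loss is at most $(1+3\varepsilon)W$. As $\beta/\gamma=O(q\Lambda^2/\varepsilon^5)$, it suffices to prove $W\le(1+O(\varepsilon))J(\pi)$.

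**Lemma 2.** *For every $h$,*
$$\mathbb E_h\sum_i\Big(e_iH_{h,t^*}+\sum_tf_{i,t}H_{h,t}\Big)\le\tfrac12\ln n.$$

*Proof.* The quantity $\ln\nu(h)$ starts at $-\ln n$ and never exceeds $0$. Under $h$, running a single test $t$ increases it in expectation by $\mathrm{KL}(P_{h,t}\|Q_t)\ge2H_{h,t}$. Its expected increase during a trial is also a KL divergence, and so is nonnegative. ∎

**Lemma 3.** *For every $h$, the expected number of trials $A_h=\mathbb E_h\sum_ia_i$ is at most $(1+\varepsilon)/(1-\varepsilon)$.*

*Proof.* At most one trial accepts. Using (4), the identity $a_ix_t=\gamma f_{i,t}$, and Lemma 2,
$$A_h\le1+\varepsilon A_h+100\gamma\,\mathbb E_h\sum_{i,t}f_{i,t}H_{h,t}\le1+\varepsilon A_h+\varepsilon.$$
Since $A_h\le K$ is finite, we may rearrange. ∎

**Lemma 4.** *The steps whose evidence is not settled for $\pi$ satisfy*
$$\mathbb E\sum_{i\text{ unsettled}}\Delta_i\le7200\,\varepsilon^{-2}\,\mathcal C(\pi)\ln n.$$

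*Proof.* Let $m_i$ be the median in step $i$. An unsettled step has $\Delta_i\le600\varepsilon^{-2}e_im_iD(t^*)$. It therefore suffices to show
$$\mathbb E\sum_ie_im_iD(t^*)\le12\,\mathcal C(\pi)\ln n.\tag{8}$$

Let $\bar P=\sum_h\mu(h)P_{h,t^*}$, and let $I_i=\sum_h\mu(h)\mathrm{KL}(P_{h,t^*}\|\bar P)$ be the information gain of $t^*$. The triangle inequality gives
$$H_{h,t^*}\le3\big(H(P_{h,t^*},\bar P)+H(\bar P,P_{g,t^*})+H_{g,t^*}\big).$$
Average over $h\sim\mu$, and over $g\sim\mu$ conditioned on $C_g\ge m_i$, an event of probability at least $1/2$. After multiplying by $m_i$, this yields
$$m_iD(t^*)\le\tfrac92m_iI_i+6\sum_g\mu(g)C_gH_{g,t^*}.\tag{9}$$

For the second term, Lemma 2 gives
$$\mathbb E\sum_ie_i\sum_g\mu(g)C_gH_{g,t^*}=\sum_gp(g)C_g\,\mathbb E_g\sum_ie_iH_{g,t^*}\le\tfrac12\mathcal C(\pi)\ln n.$$

For the first term, fix $z>0$. The posterior mass of $\{g:C_g\ge z\}$ is a nonnegative martingale, and it is at least $1/2$ whenever $m_i\ge z$. By the maximal inequality, such a step occurs with probability at most $2p\{g:C_g\ge z\}$. From the first such step onward, the conditional expectation of $\sum e_iI_i$ is at most the posterior entropy at that step, hence at most $\ln n$. Integrating over $z$,
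$$\mathbb E\sum_ie_im_iI_i\le\ln n\int_0^\infty2p\{g:C_g\ge z\}\,dz=2\,\mathcal C(\pi)\ln n.$$
Substituting both bounds into (9) proves (8). ∎

*Proof of Theorem 3.* Put
$$U_h=v_0+\frac{(1+\varepsilon)e^\varepsilon}{1-3\varepsilon}J_h.$$
In a settled step, Theorem 2 and the choice of grid give $v_i\le\sum_h\mu(h)U_h$. By Lemma 3,
$$\mathbb E\sum_{i\text{ settled}}a_iv_i\le\mathbb E\Big[U_{h^*}\sum_ia_i\Big]=\sum_hp(h)U_hA_h\le(1+O(\varepsilon))J(\pi).$$
By Lemma 4, the unsettled steps contribute at most $(\gamma/\beta)\,7200\,\varepsilon^{-2}\,\mathcal C(\pi)\ln n\le\varepsilon J(\pi)$ to $W$. This proves the bound on $W$.

Now let $K\to\infty$. The expected cost and the expected number of trials are finite, so CR stops almost surely. Both bounds follow by monotone convergence. ∎

### 7.4 Theorem 4: Lower bound in the number of outcomes

We use the following consequence of the clique-versus-biclique reduction of Chalermsook et al. (2017), which builds on Manurangsi (2017).

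> Assume Gap-ETH. For every $d$ there are an integer $u$ and a constant $\alpha\in(0,1)$ such that no bounded-error algorithm running in time $O(N^d)$ distinguishes $N$-vertex graphs containing a clique of size $N^\alpha$ from those containing no $K_{u,u}$ as a subgraph.

(For every large constant $u$, their reduction maps a formula on $a$ variables to such a graph, with $N\le2^{O(a/\sqrt u)}$ and $\alpha=\Omega(1/\sqrt u)$.)

Suppose that an efficient policy has ratio $q^{1-\eta}S^{o(1)}$. We solve the graph problem in time $O(N^d)$ for a $d$ that does not depend on $u$ or $\alpha$.

*The instance.* Put
$$k=\lceil2u/\eta\rceil,\qquad q=\lfloor N^{\alpha/(2k)}\rfloor,\qquad L=\lfloor q^{1-u/k}/(4u)\rfloor.$$
Give each vertex an independent uniform color in $\{0,\dots,k\}$. Vertices of color $0$ are decisions, and the others are tests of unit cost. (If either class is empty, answer "no".) Each decision $r$ receives an independent uniform word $\chi(r)\in[q]^k$.

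One hypothesis $h_0$ has prior $1/2$, and under it every test is uniform on $[q]$. The remaining mass is shared equally by hypotheses $(r,j)$, for decisions $r$ and $j\in[k]$. Under $(r,j)$, tests of color $j$ adjacent to $r$ are uniform on $[q]\setminus\{\chi_j(r)\}$, and all other tests are uniform on $[q]$. Decision $r$ has loss $2kNq$ under $(r,1),\dots,(r,k)$, and loss zero otherwise. The instance has size $S=O(N^4)$.

Hypothesis $(r,j)$ is *eliminated* when a test of color $j$ adjacent to $r$ returns $\chi_j(r)$. Decision $r$ is *cleared* when all $k$ of its hypotheses are eliminated. Our algorithm simulates the policy under $h_0$. It answers "yes" exactly when the policy stops within $L$ tests at a cleared decision.

*Graphs with a large clique.* Since $q^k\le N^{\alpha/2}$, with probability $1-o(1)$ the clique contains a test of each color and a decision with each word. One can then run these $k$ tests and choose the decision in the clique whose word equals the outcomes. That decision is cleared, so the optimal risk is at most $k$.

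Let $\theta$ be the probability that the simulation answers "no" on such an instance. A run under $h_0$ with more than $L$ tests costs more than $L$. A run ending at an uncleared decision $r$ is at least as likely under some surviving $(r,j)$ as under $h_0$, and $p(r,j)\,\ell((r,j),r)\ge q\ge L$. The policy's risk is therefore at least $\theta L/2$. Hence
$$\theta\le2k\,q^{1-\eta}S^{o(1)}/L=q^{-\eta/2}N^{o(1)}=o(1).$$

*Graphs without $K_{u,u}$.* Call a decision *exposed* once $u$ of its hypotheses are eliminated. It is then adjacent to $u$ tested vertices of distinct colors. Any $u$ vertices have fewer than $u$ common neighbors, so at most $uL^u$ decisions are exposed during the first $L$ tests.

List the exposed decisions in order of exposure, breaking ties in a fixed way. Condition on the history at the time the $i$th is exposed. A test eliminates at most one hypothesis of this decision, and does so with conditional probability at most $1/q$. The decision needs $k-u$ further eliminations, so it is cleared within $L$ tests with probability at most $(L/q)^{k-u}$. A union bound over $i$ shows that we answer "yes" with probability at most
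$$uL^u(L/q)^{k-u}\le u(4u)^{-k}\le1/4.$$

The simulation takes expected time polynomial in $S$ and $L\le N$, with an exponent depending only on the policy. Cutting it off at a large constant multiple of this bound preserves bounded error. This contradicts the quoted result. ∎
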